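# Sharp confidence sets for persistent homology of the KDE filtration from complexes of sublinear size

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistent homology of a kernel density estimator (KDE) summarizes the shape of a distribution, and a confidence set tells which of its features can be trusted. Shin et al. [2017] obtained such a set from a Rips complex on the $n$ sample points, but at a fixed bandwidth its radius does not tend to zero. We construct a confidence set whose radius is of order $n^{-1/2}$ and whose coverage holds uniformly over bounded densities with bounded support. For every radial nonincreasing kernel of bounded support, and in every dimension, it is computed from a complex with $o(n)$ simplices. For the usual polynomial kernels this size is optimal. The radius comes from a localized stability theorem, which involves the estimation error only where the density is nearly flat. Coverage is asymptotically exact for Morse–Bott targets. For Morse targets with distinct critical values, no uniformly valid confidence ball has a smaller limiting radius.

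## 1 Introduction

The upper level sets of a density describe the clusters, loops and voids of a distribution. Persistent homology follows these features through all levels and records them in a diagram. Given a sample $X_1,\dots,X_n\in\mathbb R^d$ and its KDE $\widehat p_h$, a standard target of inference is the diagram $\mathrm{PH}_*(p_h)$ of the smoothed density $p_h=\mathbb E\widehat p_h$.

One approach uses the diagram of $\widehat p_h$ itself, computed on a fine grid. Fasy et al. [2014] take a bootstrap quantile of $\|\widehat p_h-p_h\|_\infty$ as the confidence radius, which is conservative. The bottleneck bootstrap of Chazal et al. [2018] is sharper. However, it is justified only for a fixed bandwidth and a fixed Morse function $p_h$, and each replicate requires a new diagram.

A second approach, going back to Bobrowski et al. [2017], filters a complex on the sample by the values of $\widehat p_h$. For a Rips complex with radii $r_i\ge h$, Shin et al. [2017, Theorems 5 and 6] obtain a confidence set by adding
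$$\widehat c_{2r}=\max_i\sup_{\|x-X_i\|\le2r_i}|\widehat p_h(x)-\widehat p_h(X_i)|$$
to the radius of Fasy et al. The complex has only $n$ vertices, but $\widehat c_{2r}$ does not vanish for fixed $h$. Kim [2018] lets the radii shrink, restricting the level sets to a regular support. For general Lipschitz functions, Oudot and Waas [2026] bound the error of a single Rips filtration by a multiple of its scale, which is of order at least $N^{-1/d}$ for $N$ vertices in a cube.

This paper improves the radius and the size of the complex at the same time.

* **Validity and size (Theorem 4).** Our set has coverage at least $1-\alpha$ for all large $n$, uniformly in the density and in a wide range of bandwidths. For fixed $h$ and the kernel proportional to $(1-\|u\|^2)_+^s$, radius $O(n^{-1/2})$ is attained with $O(n^{d/(d+2s+1)})$ simplices. This order cannot be reduced (Proposition 8). By comparison, for $s=1$ a KDE filtration on a fixed grid needs at least order $n^{d/4}$ vertices (Proposition 7).
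* **Sharp radius (Theorem 5).** The term $\widehat c_{2r}$ disappears, and the bootstrap term becomes a supremum over the critical set alone. Coverage is then asymptotically exact, even when the critical points form manifolds. In the Morse case with distinct critical values the constant is optimal. When $h\to0$, the radius can be of smaller order than the sup-norm radius (Proposition 9).

Several of our tools have known sources. Adaptive polynomial approximation is due to Birman and Solomjak [1967]. Buhovsky et al. [2022], extending a method of Yomdin, used it with a Mayer–Vietoris argument to count the long bars of a Sobolev function. Theirs is the closest result to our size bound. We construct a complex of the corresponding size from noisy data, using the Mayer–Vietoris blowup [Zomorodian and Carlsson, 2008]. Adaptive piecewise constant approximations of diagrams appear in Dłotko and Wanner [2018]. Interleaving by maps that are inverse up to homotopy is the idea of Frosini et al. [2019]. Restricting a bootstrap to an estimated active set is familiar from Chernozhukov, Lee and Rosen [2013].

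### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, and $e_1,\dots,e_d$ for the standard basis. Cubes are closed and parallel to the axes. The Fourier transform is $\mathcal F$. Unless stated otherwise, positive constants $c,C,n_0$ depend only on the quantities $d,K,m,R,M,\gamma,\alpha$ introduced below. Probabilities are inner probabilities where measurability is in question.

## 2 Background

We recall only what is needed for the statements. Appendix A contains the algebraic details.

### 2.1 Rips complexes

The *Rips complex of a graph* has the cliques of the graph as its simplices. Equivalently, it is the Vietoris–Rips complex at scale one of the shortest path metric. Suppose each vertex is placed at a point of $\mathbb R^d$. The *KDE filtration* then consists, at level $L$, of the simplices all of whose vertices satisfy $\widehat p_h\ge L$.

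### 2.2 Persistent homology and stability

Homology has coefficients in $\mathbb Z_2$. For a function $f$, the spaces $H_*(\{f\ge L\})$, $L\in\mathbb R$, form a persistence module, whose diagram is $\mathrm{PH}_*(f)$. The bottleneck distance $d_B$ is taken as the maximum over all homological degrees. For continuous nonnegative functions with compact support, the stability theorem states that
$$d_B(\mathrm{PH}_*(f),\mathrm{PH}_*(g))\le\|f-g\|_\infty .$$

## 3 Definitions and statistical model

Let $X_1,\dots,X_n$ be i.i.d. with density $p$, and put
$$\widehat p_h(x)=\frac1\nu\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \nu=nh^d,\qquad p_h=\mathbb E\widehat p_h .$$
Fix $\alpha,\gamma\in(0,1)$, $R>0$ and $M\ge2(2R)^{-d}$.

**Assumption 1.** *The density belongs to the class $\mathcal D$ of densities supported in $[-R,R]^d$ and bounded by $M$. The bandwidth, which may depend on $n$, satisfies $h\le R/2$ and $\nu\ge n^\gamma$.*

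**Assumption 2.** *The kernel is bounded, Borel, nonnegative, supported in $\mathcal B(0,1)$, and has integral one. The function $w_t(u)=\sup_{\|v\|_\infty\le t}|K(u+v)-K(u)|$ satisfies $\int w_t\le Ct$ for $0<t\le1$.*

We do not assume tameness. Boundedness of $K$ and the condition on $w_t$ are not listed by Shin et al. [2017]. They take the place of the regularity behind the bootstrap theorem quoted there. The condition on $w_t$ holds for Lipschitz kernels. Integrating over levels shows that it also holds for bounded kernels with convex upper level sets.

**Definition 1.** *The kernel has* decay exponent *$k$ if $|\mathcal FK(\xi)|\le C\|\xi\|^{-k}$.*

Let $K_s(u)\propto(1-\|u\|^2)_+^s$ for $s\ge0$, so that $K_0$ is the uniform kernel and $K_1$ is the Epanechnikov kernel. Then
$$\mathcal FK_s(\xi)\propto\|\xi\|^{-s-d/2}J_{s+d/2}(\|\xi\|),\tag{1}$$
where $J$ is the Bessel function [Stein and Weiss, 1971, Chapter IV]. Hence $K_s$ has decay exponent $s+(d+1)/2$. Every radial nonincreasing kernel is a mixture of indicators of balls, so it has decay exponent $(d+1)/2$. What matters below is that this exceeds $d/2$.

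The procedure has a tuning parameter $\delta=\delta_n\in[1/\log n,1]$ and a fixed polynomial degree $m$. We set
$$\epsilon=\frac{\delta}{\sqrt\nu},\qquad a=\frac{\log n}{\sqrt\nu},\qquad \ell=\frac h{(\log n)^4},\qquad\omega(g)=\sup_{\|x-y\|_\infty\le\ell}|g(x)-g(y)| .$$
Neither $R$ nor $M$ needs to be known.

## 4 Confidence set for persistent homology from a small Rips complex

We first sharpen the stability theorem, which gives the radius. We then construct the complex, which gives the center.

**Definition 2.** *Let $f:\mathbb R^d\to\mathbb R$ and $\zeta\ge0$. A point $z\in\ell\mathbb Z^d$* rises *in the direction $u\in\{\pm e_1,\dots,\pm e_d\}$ if*
$$f(y+t\ell u)-f(y)\ge ta-\zeta\qquad\text{for all }t\in[0,1],\ \|y-z\|_\infty\le2\ell .$$
*The* flat set *$S_\zeta(f)$ consists of the lattice points that rise in no direction.*

This lattice is coarse. For fixed $h$, a bounded region contains only a polylogarithmic number of its points.

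**Theorem 2** (Localized stability)**.** *Let $f,F:\mathbb R^d\to\mathbb R$ satisfy $\|F-f\|_\infty\le a$, and let $0\le\zeta<a$. Then the persistence modules of $f$ and $F$ are $\rho$-interleaved, where*
$$\rho=\sup_{S_\zeta(f)}|F-f|+d\zeta+2\omega(F-f).$$

Accordingly, we bootstrap only on $\widehat S=S_\epsilon(\widehat p_h)$. Let $\widehat p_h^*$ be the KDE of $n$ draws with replacement from the sample, and let $\mathbb P^*$ denote probability given the sample. With $\alpha_n=\alpha(1-1/\log n)$, define
$$\widehat q=\inf\Big\{t:\ \mathbb P^*\Big(\sqrt\nu\sup_{\widehat S}|\widehat p_h^*-\widehat p_h|\le t\Big)\ge1-\alpha_n\Big\}.$$
This never exceeds the sup-norm bootstrap quantile of the same level.

For the center, let $Q_0$ be a smallest cube containing all the balls $\mathcal B(X_i,h)$. Call a dyadic subcube of $Q_0$ *bad* if no polynomial of degree at most $m$ is uniformly within $\epsilon$ of $\widehat p_h$ on it.

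**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that there are $N<\infty$ bad cubes. One can construct a graph of bounded degree, with vertices placed in $Q_0$, whose Rips complex $\mathcal R$ has at most $C(N+1)$ simplices and whose KDE filtration is $2\epsilon$-interleaved in homology with the upper level sets of $\widehat p_h$. In particular, its diagram $\widehat{\mathrm{PH}}_*$ satisfies*
$$d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+2\epsilon .$$
*The degree bound and $C$ depend only on $d$ and $m$.*

The construction is local. Once the cubes, their adjacencies and the polynomials are given, it takes a bounded number of algebraic operations per cube. If $N=\infty$, we let $\mathcal R$ be a single vertex. Our confidence set is
$$\widehat C_\alpha=\big\{\mathcal P:\ d_B(\mathcal P,\widehat{\mathrm{PH}}_*)\le\widehat\rho\,\big\},\qquad\widehat\rho=\frac{\widehat q+(2d+5)\delta}{\sqrt\nu}.$$

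**Theorem 4.** *Under Assumptions 1 and 2, the following hold for all $n\ge n_0$ and all $p\in\mathcal D$.*

1. *$\mathbb P(\mathrm{PH}_*(p_h)\in\widehat C_\alpha)\ge1-\alpha$.*
2. *With probability at least $1-1/n$, we have $\widehat\rho\le C\sqrt{\log(R/h)/(nh^d)}$.*
3. *If $K$ has decay exponent $k>d/2$ and $m\ge k$, then on the same event the number of simplices of $\mathcal R$ is at most*
$$Ch^{-d}\epsilon^{-d/k}=Ch^{-d}(nh^d/\delta^2)^{d/(2k)}=o(n).$$

For fixed $h$, the choice $\delta=1$ gives radius $O(n^{-1/2})$ with $O(n^{d/(2k)})$ simplices. Letting $\delta\to0$, however slowly, makes the radius sharp.

To state this, call $p_h$ *Morse–Bott* if it is $C^\infty$ and its critical points in $\{p_h>0\}$ form a submanifold along which the Hessian is nondegenerate in the normal directions. Components may have different dimensions and equal values. This allows a circular ridge, which is not Morse. Let $Z=\{\nabla p_h=0\}$, and let $\mathbb G$ be the centered Gaussian process with covariance
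$$h^{-d}\operatorname{Cov}\Big(K\big(\tfrac{x-X_1}h\big),K\big(\tfrac{y-X_1}h\big)\Big).$$
Let $q_\alpha$ be the $1-\alpha$ quantile of $\sup_Z|\mathbb G|$.

**Theorem 5.** *Under Assumptions 1 and 2, fix $h$ and $p$, and let $\delta\to0$. Suppose that $p_h$ is Morse–Bott and that $\mathbb G$ has positive variance somewhere on $Z$.*

1. *We have*
$$\sqrt\nu\,d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_h)\big)\Rightarrow\sup_Z|\mathbb G|,\qquad\sqrt\nu\,\widehat\rho\xrightarrow{\ \mathbb P\ }q_\alpha,\qquad\mathbb P\big(\mathrm{PH}_*(p_h)\in\widehat C_\alpha\big)\to1-\alpha .$$
2. *Suppose also that $\|p\|_\infty<M$ and that each positive critical value of $p_h$ belongs to a single critical point. Consider bottleneck balls with any data-dependent center and radius $\widetilde\rho$, whose worst coverage over $\mathcal D$ has limit inferior at least $1-\alpha$. Then there is no $q<q_\alpha$ for which $\mathbb P_p(\sqrt\nu\,\widetilde\rho\le q)\to1$.*

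The variance condition is automatic for $K_s$ with $s>0$, since zero variance at a maximum of $p_h$ would confine $X_1$ to a sphere.

**Remark 6.** The coverage and radius statements use only the interleaving in Theorem 3. They therefore also hold for a center computed on a sufficiently fine grid.

Finding the bad cubes and $\widehat S$ requires suprema of the KDE over cubes, much as $\widehat c_{2r}$ does. This can be avoided when $h$ is fixed and $K\in C^{m+1}$, with $m\ge1$ and $m+1>d/2$. The derivatives of $\widehat p_h$ then have known bounds. In Theorem 3 we may use Taylor polynomials on $O(\epsilon^{-d/(m+1)})=o(n)$ equal cubes. We may also replace $\widehat S$ by the larger set of lattice points where $\|\nabla\widehat p_h\|_\infty\le a/\ell+C_{K,h}\ell$. Enlarging $\widehat S$ preserves coverage. Theorem 5 also persists, because $\nabla\widehat p_h\to\nabla p_h$ uniformly, so the larger set still shrinks to $Z$. The center is then computed in $o(n^3)$ algebraic operations in every fixed dimension.

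## 5 Examples

The first example shows why the vertices can be neither the sample nor a small fixed grid.

**Proposition 7.** *Under Assumptions 1 and 2, if all $r_i\ge h$, then $\widehat c_{2r}\ge ch$ for every sample. Next fix $h$, let $K=K_1$, and let $p$ be uniform on $\{h/4\le\|x-x_0\|\le h/2\}$. The diagram $\mathcal P$ of any KDE filtration with vertex set $V$ satisfies*
$$d_B(\mathcal P,\mathrm{PH}_*(p_h))\ge c_h\min\{\operatorname{dist}(x_0,V)^2,h^2/4\}-\|\widehat p_h-p_h\|_\infty ,$$
*where $c_h>0$ depends only on $h$ and $d$.*

Thus the estimator with $V=\{X_1,\dots,X_n\}$ is inconsistent, whatever the radii. A set of $N$ vertices chosen in advance stays at distance $cN^{-1/d}$ from some $x_0\in[-R/2,R/2]^d$. Accuracy $n^{-1/2}$ for all such $x_0$ therefore requires $N$ of order at least $n^{d/4}$.

The second example bounds the size of every complex, however it is built or filtered.

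**Proposition 8.** *Let $K=K_s$ and $k=s+(d+1)/2$. For all $h\le R/2$ and $0<t\le c$, there is $p\in\mathcal D$ such that every filtered simplicial complex whose diagram is within $t$ of $\mathrm{PH}_*(p_h)$ has at least $ch^{-d}t^{-d/k}$ vertices. For the product kernel proportional to $\prod_i(1-du_i^2)_+^s$, the same holds with $k=s+1$.*

So the size bound of Theorem 4 is sharp for $K_s$. The shape of the kernel matters: for the product kernel with $d>2s+2$, accuracy $n^{-1/2}$ requires far more than $n$ vertices.

The last example concerns small bandwidths. There $\|\widehat p_h-p_h\|_\infty$ has exact order $\sqrt{\log(1/h)/\nu}$ for the usual kernels [Giné and Guillou, 2002]. Localization removes the logarithm.

**Proposition 9.** *Fix $p\in\mathcal D\cap C^2(\mathbb R^d)$. Suppose that its critical points in $\{p>0\}$ are nondegenerate, and that $p\le C_0\|\nabla p\|$ on $\{p\le L_0\}$ for some $C_0,L_0>0$. If Assumption 2 holds, $h\le1/\log n$ and $nh^{d+4}\ge n^\gamma$, then $\widehat\rho=O_{\mathbb P}((nh^d)^{-1/2})$.*

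These conditions hold, for instance, for $p\propto(1-\|x\|^2)_+^3$.

## 6 Conclusions

For radial nonincreasing kernels, a complex with fewer simplices than data points supports uniformly valid inference at the parametric rate in every dimension. Bootstrapping on the flat set gives the sharp radius without computing any bootstrap diagrams.

Two limitations remain. First, the constant in Theorem 3 comes from semialgebraic triangulation and may be enormous, and we claim no running time beyond Remark 6. A practical complex of the same order of size would be valuable. Second, exactness is proved for fixed $h$, Morse–Bott targets and all homological degrees jointly. In other cases the set is valid but may be conservative.

## A Persistence modules and triangulations

A persistence module consists of vector spaces $U_L$ and compatible maps $U_L\to U_{L'}$ for $L\ge L'$. It is *q-tame* if these maps have finite rank whenever $L>L'$.

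A *$\rho$-interleaving* of $U$ and $V$ consists of maps $U_L\to V_{L-\rho}$ and $V_L\to U_{L-\rho}$ that commute with the structure maps and whose composites are structure maps. Interleavings compose, and their parameters add. Functions at uniform distance at most $\rho$ have $\rho$-interleaved modules.

**Theorem 10** [Chazal et al., 2016]**.** *A continuous function on a finite polyhedron has a q-tame module. The bottleneck distance between the diagrams of two q-tame modules is the infimum of the $\rho$ for which they are $\rho$-interleaved.*

A nonnegative function that vanishes outside a cube has the same module on the cube as on $\mathbb R^d$. So Theorem 10 applies to $p_h$, which is Lipschitz by Assumptions 1 and 2. The module of $\widehat p_h$ occurs only inside chains of interleavings and need not be q-tame.

**Theorem 11** [Coste, 2000, Theorem 4.5]**.** *Let $g$ be a continuous semialgebraic function on a closed bounded semialgebraic set $A$, and let $B_1,\dots,B_j\subset A$ be semialgebraic. There is a finite semialgebraic triangulation of $A$ in which $g$ is affine on each simplex and each $B_i$ is a union of open simplices.*

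We need the standard uniform version. Measure complexity by the number and degrees of the defining polynomials and by the number of simplices. The existence of a triangulation of a given complexity is a first-order condition on the input coefficients, and Theorem 11 holds over every real closed field. By the compactness theorem, the output complexity is therefore bounded in terms of $d$ and the input complexity. Quantifier elimination and semialgebraic choice then produce the triangulation in a bounded number of algebraic operations.

## B Proofs

### B.1 Localized stability

*Proof of Theorem 2.* Write $\Delta=F-f$ and $\omega=\omega(\Delta)$.

(Step 1) We construct a deformation that moves points uphill.

Two corners $z,z'$ of one lattice cell, possibly equal, cannot rise in opposite directions $u$ and $-u$. Otherwise Definition 2, applied with $y=z$ and with $y=z+\ell u$, would make both $f(z+\ell u)-f(z)$ and its negative at least $a-\zeta>0$.

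At a lattice point $z$, let $\varphi(z)\in\{-1,0,1\}^d$ be the sum of the directions in which $z$ rises. Extend $\varphi$ multilinearly on each cell. There is no cancellation within a cell, so $\|\varphi\|_1\ge1$ on every cell with no corner in $S_\zeta(f)$.

Put $\Phi_t(x)=x+t\ell\varphi(x)$ for $t\in[0,1]$, and move from $x$ to $\Phi_t(x)$ one coordinate at a time. If $\varphi_i(x)\ne0$, some corner of the cell of $x$ rises in the direction $\operatorname{sign}(\varphi_i(x))e_i$. All intermediate points are within $2\ell$ of that corner in the sup norm. Hence
$$f(\Phi_tx)\ge f(x)+ta\|\varphi(x)\|_1-d\zeta,\qquad F(\Phi_tx)\ge F(x)+ta\|\varphi(x)\|_1-d\zeta-\omega.\tag{2}$$

(Step 2) We show that $\Phi_1$ induces the interleaving.

If the cell of $x$ has no flat corner, then $|\Delta(x)|\le a\|\varphi(x)\|_1$. Otherwise $|\Delta(x)|\le\sup_{S_\zeta(f)}|\Delta|+\omega$. In both cases (2) gives $f(\Phi_1x)\ge F(x)-\rho$ and $F(\Phi_1x)\ge f(x)-\rho$.

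Thus $\Phi_1$ maps $\{F\ge L\}$ into $\{f\ge L-\rho\}$, and $\{f\ge L\}$ into $\{F\ge L-\rho\}$. These maps commute with inclusions. By (2), $\Phi_t\circ\Phi_t$ is a homotopy from the inclusion to $\Phi_1\circ\Phi_1$ that lowers neither function by more than $2\rho$. So the composites induce the structure maps. ∎

### B.2 The complex

*Proof of Theorem 3.*

(Step 1) We form a balanced partition.

The parent of a bad cube is bad. Let $\mathcal T$ consist of the dyadic subcubes that meet a bad cube of their own size. Then $|\mathcal T|\le3^dN$, and $\mathcal T$ is closed under taking parents. Call the maximal dyadic subcubes outside $\mathcal T$ *leaves*. They cover $Q_0$, have disjoint interiors, and number at most $1+6^dN$.

Suppose that $Q\in\mathcal T$ is not $Q_0$, and that a cube $Q'$ of the same size meets $Q$. Then $Q'$ is at most two positions from a bad cube in each coordinate. Its parent therefore meets the parent of that bad cube, and so lies in $\mathcal T$. Consequently no leaf larger than $Q$ meets $Q$. Applying this to the parent of a leaf shows that intersecting leaves differ in side by a factor of at most two. Each leaf thus meets boundedly many others.

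No leaf $Q$ is bad, so we may choose a polynomial $g_Q$ of degree at most $m$ within $\epsilon$ of $\widehat p_h$ on $Q$. The function $g(x)=\max_{Q\ni x}g_Q(x)$ is then within $\epsilon$ of $\widehat p_h$ on $Q_0$.

(Step 2) We build a cell complex.

Let $I$ range over the nonempty sets of leaves with $Q_I=\bigcap_{Q\in I}Q\neq\emptyset$. Note that $|I|\le2^d$. Put $g_I=\min_{Q\in I}g_Q$ on $Q_I$.

In decreasing order of $|I|$, use Theorem 11 to choose a triangulation $T_I$ of $Q_I$ in which $g_I$ is affine on simplices. Require that every open simplex of every $T_J$ with $J\supsetneq I$ be a union of open simplices of $T_I$. There are at most $2^d$ stages, and each $I$ lies in boundedly many $J$. Hence all the $T_I$ have bounded complexity.

Let $\sigma_I$ be the face spanned by $I$ in the standard simplex on the set of leaves, and let
$$W=\bigcup_IQ_I\times\sigma_I .$$
For $\tau\in T_I$, the set $\tau\times\sigma_I$ is a closed topological ball, and the corresponding open cells partition $W$. By compatibility, its boundary is a union of cells of lower dimension. So $W$ is a finite regular CW complex.

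Give $\tau\times\sigma_I$ the *weight* $\min_\tau g_I$. A face $\tau'\times\sigma_{I'}$ has $\tau'\subset\tau$ and $I'\subset I$, so its weight is at least as large. The cells of weight at least $L$ therefore form a subcomplex $W'(L)$.

(Step 3) We show that $H_*(W'(L))\cong H_*(\{g\ge L\})$, naturally in $L$.

Let $A_I=\{x\in Q_I:g_I(x)\ge L\}$, and let $A_I'$ be the union of the closed simplices of $T_I$ contained in $A_I$. Both families decrease as $I$ grows, and
$$W'(L)=\bigcup_IA_I'\times\sigma_I\ \subset\ W(L):=\bigcup_IA_I\times\sigma_I .$$
All these spaces are compact and semialgebraic. Since $g_I$ is affine on simplices, $A_I$ deformation retracts to $A_I'$: in each simplex, shrink to zero the barycentric coordinates of the vertices where $g_I<L$.

Filter both unions by $|I|\le j$. By excision, the successive relative groups are
$$\bigoplus_{|I|=j}H_*\big(A'_I\times(\sigma_I,\partial\sigma_I)\big)\quad\text{and}\quad\bigoplus_{|I|=j}H_*\big(A_I\times(\sigma_I,\partial\sigma_I)\big),$$
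and inclusion identifies them. By the five lemma, $W'(L)\subset W(L)$ induces an isomorphism in homology.

The projection $W(L)\to\{g\ge L\}$ is onto. Its fiber over $x$ is the simplex spanned by the leaves $Q\ni x$ with $g_Q(x)\ge L$. By the Vietoris–Begle theorem it also induces an isomorphism. Both maps commute with the inclusions in $L$.

(Step 4) We pass to a Rips complex.

Take one vertex for each cell of $W$, and join two cells when one is a face of the other. Cliques are chains of cells, so the Rips complex $\mathcal R$ is the barycentric subdivision of $W$ [Björner, 1995, Section 12]. The vertices of weight at least $L$ span the subdivision of $W'(L)$. By Steps 1 and 2, the graph has bounded degree and $O(N+1)$ vertices, so $\mathcal R$ has $O(N+1)$ simplices.

Place the vertex of $\tau\times\sigma_I$ at a minimizer of $g_I$ on $\tau$. There $\widehat p_h$ differs from the weight by at most $\epsilon$. The KDE filtration is thus $\epsilon$-interleaved with the module of $g$, and hence $2\epsilon$-interleaved with that of $\widehat p_h$. Theorem 10 gives the bottleneck bound. ∎

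### B.3 Coverage, radius and size

From now on $\Delta=\widehat p_h-p_h$ and $\Omega=[-2R,2R]^d$. For $A\subset\mathbb R^d$, put
$$T_A=\sqrt\nu\sup_A|\Delta|,\qquad T_A^*=\sqrt\nu\sup_A|\widehat p_h^*-\widehat p_h| .$$
Both differences vanish outside $[-3R/2,3R/2]^d$. Write $K^x(y)=K((x-y)/h)$.

**Lemma 12.** *For $n\ge n_0$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which*
$$\|\Delta\|_\infty\le a,\qquad\omega(\Delta)\le\epsilon,\qquad\max_{z,z'\in\ell\mathbb Z^d}\Big|\frac1\nu\sum_i\big((K^zK^{z'})(X_i)-\mathbb EK^zK^{z'}\big)\Big|\le a .$$
*Moreover, if $A$ is covered by $J$ cubes of side $h$, where $J\le CR^dh^{-d}$, then*
$$\mathbb ET_A\le C\sqrt{\log(2J)}.\tag{3}$$

*Proof.* Take a grid in $\Omega$ of mesh $h/n$. It has at most $n^C$ points, so we can combine Bernstein's inequality with union bounds over its points and pairs of points.

Moving $x$ to its nearest grid point $x'$ changes $p_h$ by at most $C/n$. It changes $\widehat p_h$ by at most $\nu^{-1}\sum_iw_{1/n}((x'-X_i)/h)$. The sum has bounded terms and bounded mean, so it is at most $C\log n$ for all $x'$ simultaneously.

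Next, $\mathbb E(K^x)^2\le Ch^d$, and $\mathbb E(K^x-K^y)^2\le Ch^d\ell/h$ when $\|x-y\|_\infty\le3\ell$. Altogether, with probability $1-O(n^{-2})$,
$$\|\Delta\|_\infty\le C\sqrt{\frac{\log n}\nu},\qquad\omega(\Delta)\le C\sqrt{\frac{\ell\log n}{h\nu}}+\frac{C\log n}\nu\le\frac C{(\log n)^{3/2}\sqrt\nu}.$$
For large $n$ these are at most $a$ and $\epsilon$. The third bound follows in the same way from $\mathbb E(K^zK^{z'})^2\le Ch^d$.

For (3), the class $\{K^x:x\in A\}$ is covered by $CJt^{-d}$ brackets $K^{x'}\pm w_t((x'-\cdot)/h)$, each of $L_2$ size at most $C\sqrt{th^d}$. Its bracketing integral up to $Ch^{d/2}$ is therefore at most $Ch^{d/2}\sqrt{\log(2J)}$. The maximal inequality for bounded classes [van der Vaart, 1998, Lemma 19.36] gives
$$\mathbb ET_A\le C\sqrt{\log(2J)}\,\big(1+\sqrt{\log(2J)/\nu}\big),$$
and the last factor is bounded. ∎

The next lemma uses the smooth maximum technique of Chernozhukov, Chetverikov and Kato [2013].

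**Lemma 13.** *Let $\eta_n=C(\log n)^6/\sqrt\nu$. On $\mathcal E$, for all nonrandom $S\subset\ell\mathbb Z^d$ and all $t$,*
$$\mathbb P(T_S\le t)\le\mathbb P^*(T_S^*\le t+\delta)+\eta_n,\qquad\mathbb P^*(T_S^*\le t)\le\mathbb P(T_S\le t+\delta)+\eta_n .$$

*Proof.* We may assume that $S\subset\Omega$ and $J=|S|\ge1$. Then $T_S=\|\sum_iY_i\|_\infty$, where $Y_i=\nu^{-1/2}(K^z(X_i)-\mathbb EK^z)_{z\in S}$. Similarly $T_S^*=\|\sum_iY_i^*\|_\infty$.

Fix a sample in $\mathcal E$. The laws of $Y_i$ and $Y_i^*$ are both centered, with coordinates bounded by $C/\sqrt\nu$ and of variance at most $C/n$. Their covariance matrices differ entrywise by at most $Ca/n$.

Let $\beta=2\log(2J)/\delta\le C(\log n)^2$, and put $\Lambda(w)=\beta^{-1}\log\sum_j2\cosh(\beta w_j)$. Then $\|w\|_\infty\le\Lambda(w)\le\|w\|_\infty+\delta/2$. Choose $\psi:\mathbb R\to[0,1]$ equal to $1$ below $t+\delta/2$ and to $0$ above $t+\delta$, with $|\psi^{(i)}|\le C\delta^{-i}$ for $i\le3$. The function $\Psi=\psi\circ\Lambda$ lies between the indicators of $\{\|w\|_\infty\le t\}$ and $\{\|w\|_\infty\le t+\delta\}$.

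With the probability weights $\pi_j(w)\propto\cosh(\beta w_j)$, differentiation and Jensen's inequality give
$$\sum_{j,j'}|\partial_{jj'}\Psi|\le C\beta^2,\qquad|D^3\Psi(w)[y,y,y]|\le C\beta^3\sum_j\pi_j(w)|y_j|^3 .$$
Also $\pi_j(w+y)\le e^{2\beta\|y\|_\infty}\pi_j(w)$, and $\beta/\sqrt\nu\to0$.

Take independent copies of all the summands, and replace $Y_i$ by $Y_i^*$ one at a time. At each step, expand $\Psi$ around the sum of the other terms, which is independent of both. The first-order terms have mean zero. The second-order terms differ in mean by at most $C\beta^2a/n$. The remainders have mean at most $C\beta^3/(n\sqrt\nu)$. Summing over $i$ shows that the two expectations of $\Psi$ differ by at most $\eta_n$. ∎

*Proof of Theorem 4.* Let $S^-=S_{2\epsilon}(p_h)$ and $S^+=S_0(p_h)$. These sets are not random. On $\mathcal E$ we have $\omega(\Delta)\le\epsilon$, and hence $S^-\subset\widehat S\subset S^+$.

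Let $q^-$ be the $1-\alpha_n-\eta_n$ quantile of $T_{S^-}$, and let $q^+$ be the $1-\alpha_n+\eta_n$ quantile of $T_{S^+}$. Since $T^*_{S^-}\le T^*_{\widehat S}\le T^*_{S^+}$, Lemma 13 gives
$$q^--\delta\le\widehat q\le q^++\delta\qquad\text{on }\mathcal E.\tag{4}$$

(Step 1) Size.

Work on $\mathcal E$. There are at most $C\ell^{-d}$ dyadic cubes of side greater than $\ell$. On any other cube, $\Delta$ is within $\epsilon/2$ of a constant. If such a cube $Q$ is bad, then the error $E(Q)$ of the best uniform approximation of $p_h$ on $Q$ by polynomials of degree at most $m$ is at least $\epsilon/2$. Since $p_h$ is Lipschitz, this already shows that $N<\infty$.

Now suppose that $K$ has decay exponent $k>d/2$ and $m\ge k$. Let $|\cdot|_{H^k}$ be the Sobolev seminorm, in Slobodeckij form when $k$ is not an integer. By Plancherel's theorem,
$$|p_h|_{H^k(\mathbb R^d)}^2\le C\int\|\xi\|^{2k}|\mathcal FK(h\xi)|^2|\mathcal Fp(\xi)|^2d\xi\le Ch^{-2k}\|p\|_2^2\le Ch^{-2k}.$$
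For a cube $Q$ of side $b$, the Bramble–Hilbert lemma [Dupont and Scott, 1980], Sobolev embedding and scaling give
$$E(Q)\le Cb^{k-d/2}|p_h|_{H^k(Q)} .$$
Over cubes with disjoint interiors, the squared seminorms sum to at most $|p_h|^2_{H^k(\mathbb R^d)}$. So the number of bad cubes of side $b\le\ell$ is at most
$$C\min\{b^{-d},\ b^{2k-d}h^{-2k}\epsilon^{-2}\}.$$
The two terms agree at $b=h\epsilon^{1/k}$. Summing the two geometric series gives
$$N\le Ch^{-d}\big((\log n)^{4d}+\epsilon^{-d/k}\big)\le Ch^{-d}\epsilon^{-d/k},$$
where we used $\epsilon\le n^{-\gamma/2}$. The right side equals $Cn\,\nu^{d/(2k)-1}\delta^{-d/k}=o(n)$. Theorem 3 now gives part 3.

(Step 2) Coverage.

Apply Theorem 2 with $f=p_h$, $F=\widehat p_h$ and $\zeta=2\epsilon$, and compose with the interleaving of Theorem 3. On $\mathcal E$,
$$\sqrt\nu\,d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_h)\big)\le T_{S^-}+(2d+4)\delta.\tag{5}$$
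By (4), the set $\widehat C_\alpha$ covers on $\mathcal E\cap\{T_{S^-}\le q^-\}$. This event has probability at least $1-\alpha_n-\eta_n-1/n$, which is at least $1-\alpha$ for $n\ge n_0$.

(Step 3) Radius.

For large $n$ we have $\alpha_n-\eta_n\ge\alpha/2$, so Markov's inequality gives
$$q^+\le2\,\mathbb ET_{S^+}/\alpha.\tag{6}$$
Part 2 follows from (4), (6), and (3) with $A=\Omega$. ∎

### B.4 Exactness and optimality

We need a converse to Theorem 2. Fix $h$ and a Morse–Bott function $f=p_h$. Call $F$ *admissible* if $\|F-f\|_\infty\le a$ and $\omega(F-f)\le\epsilon$. In this subsection, constants may also depend on $h$ and $p$.

**Lemma 14.** *Let $c>0$ be a critical value of $f$, with critical set $Z_c$. For large $n$, the following hold for all admissible $F,F'$ and all $x\in Z_c$.*

1. *If the modules of $F$ and $f$ are $\rho$-interleaved, then $|F(x)-c|\le\rho+\epsilon$.*
2. *If $Z_c=\{x\}$ and the modules of $F$ and $F'$ are $\rho$-interleaved, then $|F(x)-F'(x)|\le\rho+2\epsilon$.*

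*Proof.* We use two facts from Morse–Bott theory [Nicolaescu, 2011, Section 2.6].

First, the compact manifold $Z_c$ has a tubular neighborhood with coordinates $(x,u,v)$ in which $f=c+\|u\|^2-\|v\|^2$. Here $u$ and $v$ lie in vector bundles over $Z_c$. Choose $0<b<c/3$ so that $c$ is the only critical value in $[c-3b,c+3b]$, and so that the coordinates are defined for $\|u\|^2,\|v\|^2\le3b$. Put $D^\pm=\{f\ge c\pm b\}$.

Second, for the disc bundle $B=\{v=0,\ \|u\|^2\le b\}$, inclusion induces an isomorphism
$$H_*(B,\partial B)\cong H_*(D^-,D^+)=:V.$$

Let $\mu=\dim V$, and take $n$ so large that $a\le b/10$. We may assume that $\rho\le b/4$, since otherwise both claims are trivial. Write $F_s=\{F\ge s\}$. For $|s-c|\le b/2$ we have $D^+\subset F_s\subset D^-$, and we define
$$\kappa_F(s)=\dim\ker\big(V\to H_*(D^-,F_s)\big).$$
Note that $\kappa_f(s)=0$ for $s>c$ and $\kappa_f(s)=\mu$ for $s<c$.

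(Step 1) If admissible $F$ and $F'$ are $\rho$-interleaved, then
$$\kappa_F(s+\rho)\le\kappa_{F'}(s)\tag{7}$$
whenever both sides are defined.

The connecting homomorphism maps the kernel defining $\kappa_F(s)$ onto $\ker(H_*(D^+)\to H_*(F_s))$. The kernel of this surjection is the image of $H_*(F_s)$ in $H_*(D^-)$ modulo the image of $H_*(D^+)$. Therefore
$$\kappa_F(s)=\operatorname{rank}\big(H_*(F_s)\to H_*(D^-)\big)-\operatorname{rank}\big(H_*(D^+)\to H_*(F_s)\big)+\kappa_0,$$
where $\kappa_0$ depends on neither $F$ nor $s$.

Let $r_F(y,y')$ be the rank of $H_*(F_y)\to H_*(F_{y'})$, and let $y^\pm$ be within $b/4$ of $c\pm2b$. Then
$$\{f\ge c+3b\}\subset F_{y^+}\subset D^+,\qquad D^-\subset F_{y^-}\subset\{f\ge c-3b\}.$$
In each chain the composite inclusion is a homotopy equivalence. So $H_*(F_{y^+})\to H_*(D^+)$ is onto and $H_*(D^-)\to H_*(F_{y^-})$ is injective. Hence, for every such choice of $y^\pm$,
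$$\kappa_F(s)=r_F(s,y^-)-r_F(y^+,s)+\kappa_0 .$$
The interleaving gives
$$r_F(s+\rho,c-2b-\rho)\le r_{F'}(s,c-2b),\qquad r_{F'}(c+2b+\rho,s)\le r_F(c+2b,s+\rho).$$
These inequalities prove (7).

(Step 2) For admissible $F$ and $x\in Z_c$,
$$\kappa_F(F(x)-\epsilon)\ge1,\qquad\kappa_F(s)<\mu\quad\text{for }s>F(x)+\epsilon.\tag{8}$$

Consider the discs $N^+=\{(x,u,0):\|u\|^2\le b\}$ and $N^-=\{(x,0,v):\|v\|^2\le b\}$. A point of $N^+$ with $\|u\|^2\le2a$ is within $C\sqrt a$ of $x$, and $C\sqrt a\le\ell$ for large $n$. So $F\ge F(x)-\epsilon$ there. On the rest of $N^+$ we have $F\ge c+a\ge F(x)$. Thus $F\ge F(x)-\epsilon$ on $N^+$. In the same way, $F\le F(x)+\epsilon$ on $N^-$.

The fiber $N^+$ represents a nonzero class of $H_*(B,\partial B)$, by the Thom isomorphism over $\mathbb Z_2$. It is contained in $F_{F(x)-\epsilon}$, which proves the first claim.

For $s>F(x)+\epsilon$ we have $F_s\subset D^-\setminus N^-$. The set $\{\|u\|^2<b,\ \|v\|^2\le b+\|u\|^2\}$ is an open neighborhood of $N^-$ in $D^-$. Contracting $v$ to zero in this set preserves the complement of $N^-$. By excision,
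$$H_*(D^-,D^-\setminus N^-)\cong H_*(B,B\setminus\{x\}).$$
The fundamental class of the component of $(B,\partial B)$ containing $x$ is nonzero in this group. It is therefore nonzero in $H_*(D^-,F_s)$, which proves the second claim.

(Step 3) For part 1, (7) and (8) give $\kappa_f(F(x)-\epsilon-\rho)\ge1$, so $F(x)-\epsilon-\rho\le c$. They also give $\kappa_f(s+\rho)<\mu$ for $s$ slightly above $F(x)+\epsilon$, so $F(x)+\epsilon+\rho\ge c$.

For part 2 we have $\mu=1$, and $\kappa_{F'}(F(x)-\epsilon-\rho)\ge1$. By (8) for $F'$, this forces $F(x)-\epsilon-\rho\le F'(x)+\epsilon$. Now exchange $F$ and $F'$. ∎

*Proof of Theorem 5.*

(Step 1) Exactness.

By the brackets in Lemma 12 and the bracketing central limit theorem [van der Vaart, 1998, Theorem 19.5], $\sqrt\nu\Delta\Rightarrow\mathbb G$ in the uniform norm. The limit has continuous paths. It vanishes on $\{p_h=0\}$, because $K\ge0$.

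If $z\in S^+$, then for each direction $u$ the mean value theorem gives a point within $3\ell$ of $z$ where $\partial_up_h<a/\ell$. Hence
$$\|\nabla p_h(z)\|_\infty\le\frac a\ell+\sup_{\|y-z\|_\infty\le3\ell}\|\nabla p_h(y)-\nabla p_h(z)\|_\infty.\tag{9}$$
The right side tends to zero uniformly. So for each $L>0$, the set $S^+$ eventually lies in the $L$-neighborhood $Z^L$ of $Z$.

There are finitely many critical values in $[L,\infty)$, and $\widehat p_h$ is admissible on $\mathcal E$. Lemma 14, Theorems 3 and 10, and (5) therefore give, on $\mathcal E$ and for large $n$,
$$T_{Z\cap\{p_h\ge L\}}-3\delta\le\sqrt\nu\,d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_h)\big)\le T_{S^-}+(2d+4)\delta,\qquad T_{S^-}\le T_{S^+}\le T_{Z^L}.$$
As $L\downarrow0$, the suprema of $|\mathbb G|$ over $Z\cap\{p_h\ge L\}$ and over $Z^L$ both tend to $\sup_Z|\mathbb G|$. So the scaled distance, $T_{S^-}$ and $T_{S^+}$ all converge in law to $\sup_Z|\mathbb G|$.

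This limit is the norm of a nonzero centered Gaussian element of a separable Banach space. On $(0,\infty)$ its distribution function is log-concave, lies strictly between $0$ and $1$, and tends to $1$. It is therefore continuous and strictly increasing there. There is no atom at zero. Thus $q^\pm\to q_\alpha$, and (4) gives $\sqrt\nu\widehat\rho\to q_\alpha$ in probability. Slutsky's lemma gives the limiting coverage.

(Step 2) Optimality.

Suppose that $\mathbb P_p(\sqrt\nu\widetilde\rho\le q)\to1$, where $0<q<q'<q_\alpha$. Choose critical points $x_1,\dots,x_J$ with positive values such that
$$\mathbb P\big(\max_j|\mathbb G(x_j)|>q'\big)>\alpha.\tag{10}$$
Put $\xi_j=h^{-d/2}(K^{x_j}-\mathbb EK^{x_j})$ and $p_\theta=p\,(1+n^{-1/2}\sum_j\theta_j\xi_j)$. Let $F_\theta$ be the smoothed density of $p_\theta$. Both the uniform norm and the Lipschitz constant of $F_\theta-f$ are at most $C\|\theta\|/\sqrt n$. So for large $n$ and $\|\theta\|\le\log\log n$, we have $p_\theta\in\mathcal D$, and $F_\theta$ is admissible.

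Consider the vectors $(F_\theta(x_j))_{j\le J}$ for those $\theta$ in this range whose diagrams lie within $q/\sqrt\nu$ of the center of the given ball. By part 2 of Lemma 14, their bounding box has sides at most $2(q+\delta)/\sqrt\nu$. Let $U_n$ be the center of this box, or $0$ if there are no such $\theta$.

For fixed $\theta$, the law of the sample under $p_\theta$ is contiguous to its law under $p$. So $\sqrt\nu\widetilde\rho\le q$ with probability tending to one under $p_\theta$ as well. Uniform coverage then gives
$$\limsup_n\mathbb P_\theta\big(\sqrt\nu\max_j|U_{n,j}-F_\theta(x_j)|>q'\big)\le\alpha\qquad\text{for every }\theta.\tag{11}$$

The parameter $(h^{d/2}F_\theta(x_j))_j$ is linear in the density. Its efficient influence function is $(\xi_j)_j$, whose covariance is that of $(\mathbb G(x_j))_j$. Apply the local asymptotic minimax theorem [van der Vaart, 1998, Theorem 25.21] with the subconvex loss $\mathbf 1\{\|\cdot\|_\infty>q'\}$. It states that, for any estimator $U_n$,
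$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}\mathbb P_\theta\big(\sqrt\nu\max_j|U_{n,j}-F_\theta(x_j)|>q'\big)\ge\mathbb P\big(\max_j|\mathbb G(x_j)|>q'\big).$$
This contradicts (10) and (11). ∎

### B.5 The examples

*Proof of Proposition 7.* If $\widehat p_h(x)>0$, some $X_i$ is within $h$ of $x$. Both $x$ and $x+he_1$ then lie in $\mathcal B(X_i,2r_i)$, so
$$\widehat p_h(x+he_1)\ge\widehat p_h(x)-2\widehat c_{2r}.$$
Start at a point where $\widehat p_h\ge(4R)^{-d}$. After at most $3R/h+1$ such steps the KDE is zero. This gives $\widehat c_{2r}\ge ch$.

For the second claim, rescale so that $h=1$ and $x_0=0$. For $\|y\|\le1/2$,
$$(1-\|x-y\|^2)_++(1-\|x+y\|^2)_+\le\max\{1,\ 2-2\|x\|^2-2\|y\|^2\}\le2(1-\|y\|^2)-2\min\{\|x\|^2,\tfrac14\}.$$
Averaging over $y$ gives $p_h(x)\le p_h(0)-c\min\{\|x\|^2,1/4\}$. The essential class of $p_h$ is born at level $p_h(0)$. It must be matched to a class of $\mathcal P$, and every such class is born at a level of at most $\max_V\widehat p_h$. ∎

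*Proof of Proposition 8.* On $[-R,R]^d$, let
$$p(x)=(2R)^{-d}\Big(1+\frac1d\sum_i\sin(\lambda x_i/h)\Big).$$
Then $p\in\mathcal D$. On $[-R/2,R/2]^d$,
$$p_h(x)=(2R)^{-d}+A\sum_i\sin(\lambda x_i/h),\qquad A=\frac{\mathcal FK(\lambda e_1)}{d(2R)^d}.$$
By (1) and the asymptotics of Bessel functions, every sufficiently distant interval of length $\pi$ contains a $\lambda$ with $|A|\ge c\lambda^{-k}$. For the product kernel, use (1) in dimension one. So for small $t$ we can choose $\lambda\ge ct^{-1/k}$ with $|A|\ge2t$.

The inner cube contains at least $c(\lambda/h)^d$ period cells centered at local maxima of equal height. On the boundary of each cell, $p_h$ is lower than this height by at least $2|A|\ge4t$. So there are at least $c(\lambda/h)^d$ bars in degree zero of length at least $4t$. A matching of cost below $2t$ sends none of them to the diagonal. Finally, a filtered complex has at least as many vertices as bars in degree zero. ∎

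*Proof of Proposition 9.* Constants may depend on $p$. For large $n$ we have $a/\ell=h(\log n)^5/\sqrt{nh^{d+4}}\le h$. Moreover $\nabla p_h$ is Lipschitz uniformly in $h$, and $\|\nabla p_h-\nabla p\|_\infty\le Ch$. By (9), every $z\in S^+$ satisfies $\|\nabla p(z)\|\le Ch$.

If $p(z)\ge L_0$, nondegeneracy places $z$ within $Ch$ of one of finitely many critical points. By (3), these points contribute $O(1)$ to $\mathbb ET_{S^+}$.

If $p(z)<L_0$, then $p\le Ch$ on $\mathcal B(z,h)$, so $\sqrt\nu\Delta(z)$ has variance at most $Ch$. There are at most $n^C$ such points in $\Omega$. By Bernstein's inequality they contribute at most $C(\sqrt{h\log n}+\log n/\sqrt\nu)=O(1)$.

Thus $\mathbb ET_{S^+}=O(1)$, and (4) and (6) complete the proof. ∎
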